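# The gradient complexity of dual feasibility, centrality and path following in linearly constrained convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Interior point algorithms that keep the dual equation exact may hide their evaluations of the objective inside a nonlinear system. We count these evaluations, all other computation being free. Let the objective be convex on $\mathbb R^n$ with an $L$-Lipschitz gradient, and let a positive dual-feasible starting point be given. Let $R$ be a known bound on its duality and complementarity gaps, in units of its smallest dual slack, and put $Q=LR^2/\epsilon\ge1$. Up to logarithmic factors, $\min\{n,Q^{1/3}\}$ evaluations give a dual-feasible point with gap at most $\epsilon$, and $\min\{n,(nQ)^{1/4}\}$ give such a point near the central path. Following the path by short steps from gap $2\epsilon$ to $\epsilon$ takes $\sqrt n$ times the latter number. All three bounds are optimal up to logarithms, even for randomized algorithms, when the start is $x^0=s^0=e$, $L\ge4$, $n\le R\le nL$, $\epsilon\le n/160$ and the primal tolerance is at most $n/40$.

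**Keywords:** linearly constrained convex programming; primal-infeasible interior point algorithm; central path; oracle complexity

## 1. Introduction

Our subject is the convex program

$$\min\ f(x)\quad\text{subject to}\quad Ax=b,\ x\ge0,\tag{1}$$

with $A\in\mathbb R^{m\times n}$, together with its Wolfe dual

$$\max\ d(x,y)=b^Ty+f(x)-x^T\nabla f(x)\quad\text{subject to}\quad s=\nabla f(x)-A^Ty\ge0.\tag{2}$$

A KKT point satisfies the constraints of both problems and has gap $x^Ts=0$. For a fixed $\sigma\in(0,1)$ put

$$\Omega_1=\{(x,y,s):(x,s)>0,\ s=\nabla f(x)-A^Ty\},$$

$$\mathcal N=\Big\{(x,y,s):(x,s)>0,\ \Big\|Xs-\frac{x^Ts}ne\Big\|\le\sigma\frac{x^Ts}n\Big\}.$$

Building on Kortanek, Potra and Ye (1991), Wang and Fei (2009) proposed a primal-infeasible algorithm that takes short steps in $\Omega_1\cap\mathcal N$ until $\|Ax-b\|\le\epsilon_p$ and $x^Ts\le\epsilon$. Its only smoothness requirement is a Lipschitz gradient. In exchange, every iteration solves a nonlinear system involving $\nabla f$, and the cost of this is not counted. We ask how many evaluations of $f$ and $\nabla f$ are needed, by any method, to produce what this algorithm produces.

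The corresponding question for the objective error is well understood (see Nemirovski and Yudin, 1983; Nesterov, 1983; Obozov and Gasnikov, 2026). On a 1-norm ball of radius $D$ the answer in high dimension is $(LD^2/\epsilon)^{1/3}$ up to logarithms. The lower bound is due to Guzmán and Nemirovski (2015) and the upper bound to Loginov et al. (2026); see Bullins et al. (2026) for the nonsmooth case. These results do not settle our question. Membership of $\Omega_1$ or $\mathcal N$ constrains every component of the gradient at one point, and this turns out to be expensive even when a small objective error is cheap. We know of no earlier matching bounds for it.

Call a point of $\Omega_1$ *admissible* if $\|Ax-b\|\le\epsilon_p$. We study three tasks.

- **Task A.** Find an admissible point with $x^Ts\le\epsilon$.
- **Task B.** Find such a point in $\mathcal N$.
- **Task C.** Find a list of admissible points in $\mathcal N$ whose gaps meet every interval $[g,(1+n^{-1/2})g]\subseteq[\epsilon,2\epsilon]$.

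Task A is the stopping test of Wang and Fei, Task B describes their last iterate, and Task C describes a short-step method while it halves the gap. With $R$ as in Assumption 3 below and $Q=LR^2/\epsilon$, we obtain the following orders, up to powers of $\ln(2nQ)$.

| Task | Evaluations | Case $L=4$, $R=n$, $\epsilon=n/160$ |
|---|---|---|
| A | $\min\{n,Q^{1/3}\}$ | $n^{1/3}$ |
| B | $\min\{n,(nQ)^{1/4}\}$ | $n^{1/2}$ |
| C | $\sqrt n\,\min\{n,(nQ)^{1/4}\}$ | $n$ |

The upper bounds hold under Assumptions 1–3. The lower bounds hold in the parameter range (9), for problems with $x^0=s^0=e$ and a solution in the unit cube. In the last column, the accelerated projected gradient method reaches objective error $\epsilon$ on these problems with $O(1)$ evaluations. The third row says that, in the worst case, reusing information between the steps of a path-following method saves at most logarithmic factors.

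The closest work is Loginov et al. (2026). From it we take an accelerated level method (see also Lan, 2015) that rejects long moves, and the use of exponential shifts in lower bounds. The upper bound for Task A is essentially their rate combined with recursive regularization (Allen-Zhu, 2018). At the accuracy $\epsilon/n$ of the barrier problem, that rate is only $(nQ)^{1/3}$. To reach the exponent $1/4$ we localize in Bregman balls of the barrier and measure progress by the Wills functional (Hadwiger, 1975; see Mourtada, 2023, for its use as a measure of complexity). The lower bounds need new instances, since they cannot rest on the objective error.

We write $e$ for the vector of ones, $X=\operatorname{diag}(x)$, $\|\cdot\|$ for the Euclidean norm, and $\bar w$ for the mean of the entries of $w$. Constants in $O(\cdot)$ depend only on $\sigma$.

Section 2 presents the algorithms, Section 3 counts their evaluations, and Section 4 proves the lower bounds.

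## 2. Algorithms

A *call* at $x\in\mathbb R^n$ returns $f(x)$ and $\nabla f(x)$. Only calls are counted. The data $A,b,\epsilon,\epsilon_p$ and the quantities $L,R,x^0,y^0,s^0$ below are known.

**Assumption 1.** *The function $f$ is convex on $\mathbb R^n$, its gradient is $L$-Lipschitz, and (1) has a solution $x^*$.*

**Assumption 2.** *A point $(x^0,y^0,s^0)\in\Omega_1$ is given.*

This point need not be centered or primal feasible. Let $s_{\min}=\min_is^0_i$.

**Assumption 3.** *We have*

$$\max\{(x^0)^Ts^0,\ f(x^*)-d(x^0,y^0)\}\le R\,s_{\min}.$$

*Moreover, $\epsilon_p>0$, $0<\epsilon\le(x^0)^Ts^0$ and $Q=LR^2/\epsilon\ge1$.*

**Remark 2.1.** Smoothness gives $f(x^*)-d(x^0,y^0)\le\frac L2\|x^*-x^0\|^2+(s^0)^Tx^*$. If the entries of $x^0,s^0,x^*$ are at most $\rho$, as in Wang and Fei (2009), we may therefore take $R=(1+L/2)n\rho^2/s_{\min}$. If $Ax^0=b$, we may take $R=(x^0)^Ts^0/s_{\min}$.

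**Lemma 2.1.** *For the upper bounds it suffices to treat the case*

$$f(x)\ge\|x\|_1\ \text{ for }x\ge0,\qquad f(x^0)\le R,\qquad f(x^*)\le R,\qquad\epsilon\le R.\tag{3}$$

*Proof.* By convexity, $f(x)-(y^0)^T(Ax-b)-d(x^0,y^0)\ge(s^0)^Tx$, with equality at $x^0$. Replace $f$ by the left side, and divide $f,L,\epsilon$ by $s_{\min}$. This preserves $Q$. An answer $(x,y,s)$ for the new problem gives the answer $(x,y^0+s_{\min}y,s_{\min}s)$ for the old one. ∎

We assume (3) in Sections 2 and 3. For a nonempty compact convex set $K$ and $\delta>0$, the Wills functional is

$$W_\delta(K)=(2\pi\delta^2)^{-n/2}\int_{\mathbb R^n}\exp\Big(-\frac{\operatorname{dist}(u,K)^2}{2\delta^2}\Big)\,du.$$

It is monotone in $K$, translation invariant and at least 1. The integrand is log-concave, and we denote its centroid by $c_\delta(K)$.

Let $F=f+\psi$, where $\psi$ is a known continuous convex function on $K$. Let $\ell\le f$ be the maximum of the tangent planes found so far. We call $\hat x\in K$ an *$\eta$-solution on $K$* if

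$$F(\hat x)\le\min_K(\ell+\psi)+\eta.\tag{4}$$

Our basic procedure keeps the set $C=\{x\in K:\ell(x)+\psi(x)\le F(\hat x)-\eta\}$ up to date.

**Algorithm 2.1** (input: $K,\psi,\eta,\delta$ and $\hat x\in K$)

*Step 0.* Put $\alpha=\min\{1,\eta/(4L\delta^2)\}$ and make a call at $\hat x$.

*Step 1.* If $C=\emptyset$, return $\hat x$.

*Step 2.* Put $c=c_\delta(C)$, make a call at $(1-\alpha)\hat x+\alpha c$, and update $C$.

*Step 3.* If some $z\in C$ has $\|z-c\|\le2\delta$, replace $\hat x$ by $(1-\alpha)\hat x+\alpha z$ and make a call there. Go to Step 1.

If $K$ lies in a 1-norm ball of radius $D$, a *cold start* is the following. Make a call at any point of $K$ and let $\hat x$ minimize $\ell+\psi$ on $K$. This is a $2LD^2$-solution. Then run Algorithm 2.1 with accuracies $LD^2,LD^2/2,\dots$ until the required one is reached. Lemma 3.3 specifies $\delta$.

The next algorithm is for Task A. Let $P=\{x\ge0:Ax=b\}$.

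**Algorithm 2.2**

*Step 0.* Put $\gamma=\epsilon/(48R)$, $\eta_j=8^{-j}\gamma R$ and $\psi_0(x)=-4\gamma e^Tx$. By a cold start, find an $\eta_0$-solution $z^0$ for $f+\psi_0$ on $\{x\in P:\|x\|_1\le2R\}$. Set $j=0$.

*Step 1.* If $8L\eta_j\le\gamma^2$, go to Step 3.

*Step 2.* Increase $j$ by one. Put $\psi_j(x)=\psi_{j-1}(x)+2^{-j}\gamma\|x-z^{j-1}\|_1$ and $D_j=2^j\eta_{j-1}/\gamma$. By a cold start, find an $\eta_j$-solution $z^j$ for $f+\psi_j$ on $\{x\in P:\|x-z^{j-1}\|_1\le D_j\}$. Go to Step 1.

*Step 3.* Let $x$ minimize $\nabla f(z^j)^Tx+\frac L2\|x-z^j\|^2+\psi_j(x)$ on $P$, and let $y$ be a multiplier of $Ax=b$. Return $x+t(x^0-x)$, $y$ and the corresponding $s$, with $t>0$ as in Lemma 3.4.

The last algorithm approximates a central point with parameter $\mu\in[\epsilon/(2n),2\epsilon/n]$. Fix $\theta\in(0,1]$ with $\theta\|Ax^0-b\|\le\epsilon_p$, and put

$$K_0=\Big\{x:Ax=b+\theta(Ax^0-b),\ x\ge\frac{\mu\theta}{3R}x^0,\ \|x\|_1\le3R\Big\},$$

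$$\psi(x)=-\mu\sum_i\ln x_i,\qquad B(x,p)=\sum_i\Big(\frac{x_i}{p_i}-1-\ln\frac{x_i}{p_i}\Big).$$

**Algorithm 2.3**

*Step 0.* Put $T=(nQ)^{1/4}$, $r_*=(\sigma/(760T^4))^2$, $r=T$ and $K=K_0$. By a cold start, find an $r\mu$-solution $\hat x$ on $K$.

*Step 1.* Let $p$ minimize $\ell+\psi$ on $K$. If $r\le r_*$, return $(x,y,s)$, where $x=p$, $s=\nabla f(x)-A^Ty$, and $y$ minimizes $\|Xs-\mu e\|$.

*Step 2.* Put $K=\{x\in K_0:B(x,p)\le r\}$. Run Algorithm 2.1 from $\hat x$ with $\eta=r\mu/2$ and $\delta^2=Tr\mu/L$. Halve $r$ and go to Step 1.

## 3. Convergence

We begin with two lemmas on the Wills functional.

**Lemma 3.1.** *Let $K'\subseteq K$ be nonempty compact convex sets with $\operatorname{dist}(c_\delta(K),K')\ge2\delta$. Then $W_\delta(K')\le\frac34W_\delta(K)$.*

*Proof.* Let $c=c_\delta(K)$, and choose a unit vector $a$ with $a^T(x-c)\ge2\delta$ on $K'$. A half-space containing the centroid of a log-concave probability density has mass at least $\exp(-1)$ (Lovász and Vempala, 2007, Lemma 5.12). Hence $H=\{u:a^T(u-c)\ge0\}$ contributes at most $(1-\exp(-1))W_\delta(K)$ to $W_\delta(K')$.

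For $u\notin H$ and $x\in K'$ we have $\|u+2\delta a-x\|^2\le\|u-x\|^2-4\delta^2$. So the complement of $H$ contributes at most $\exp(-2)W_\delta(K')$. It follows that $W_\delta(K')\le W_\delta(K)/(1+\exp(-1))$. ∎

**Lemma 3.2.** *(i) If $K$ lies in a 1-norm ball of radius $D$, then*

$$\ln W_\delta(K)\le\min\Big\{1+\frac D\delta\sqrt{2\ln(2n)},\ n\ln\Big(1+\frac D\delta\Big)\Big\}.$$

*(ii) If $B(x,p)\le r$ on $K$, then for every $\lambda\ge1$*

$$\ln W_\delta(K)\le\lambda r+\frac{2\|p\|_1}{\delta\sqrt\lambda}.$$

*Proof.* By scaling let $\delta=1$. If $\sum_i\phi_i(x_i)\le\kappa$ on $K$, then

$$W_1(K)\le\exp(\kappa)\prod_iI_i,\qquad I_i=\frac1{\sqrt{2\pi}}\int\sup_t\exp\Big(-\frac{(u-t)^2}2-\phi_i(t)\Big)du.\tag{5}$$

Also, an interval of length $l$ has Wills functional $1+l/\sqrt{2\pi}$.

(i) Center the ball at 0 and take $\phi_i(t)=\tau|t|$ with $\tau=\sqrt{2\ln(2n)}$. The supremum in (5) equals $\exp(-u^2/2)$ for $|u|\le\tau$, and $\exp(\tau^2/2-\tau|u|)$ otherwise. Thus $I_i\le1+1/(2n)$, which gives the first bound. The second follows by enclosing $K$ in a cube of side $2D$, for which the integral factors.

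(ii) Take $\phi_i(t)=\lambda(t/p_i-1-\ln(t/p_i))$ for $t>0$. The function $\exp(-\phi_i)\le1$ is the integral over $\xi\in(0,1)$ of the indicators of the intervals $\{\exp(-\phi_i)\ge\xi\}$. Moving the supremum inside this integral and using Stirling's formula, we get

$$I_i\le1+\frac1{\sqrt{2\pi}}\int_0^\infty\exp(-\phi_i(t))\,dt=1+\frac{p_i\exp(\lambda)\Gamma(\lambda+1)}{\sqrt{2\pi}\,\lambda^{\lambda+1}}\le1+\frac{2p_i}{\sqrt\lambda}.$$

Now apply (5) with $\kappa=\lambda r$. ∎

These estimates control the basic procedure.

**Lemma 3.3.** *If initially $F(\hat x)\le\min_KF+2\eta$, Algorithm 2.1 returns an $\eta$-solution after $O(1+L\delta^2/\eta+\ln W_\delta(K))$ calls. With suitable values of $\delta$, a cold start finds an $\eta$-solution with*

$$O\Big(\min\Big\{1+\Big(\frac{LD^2\ln(2n)}\eta\Big)^{1/3},\ n\ln^2\Big(2+\frac{LD^2}\eta\Big)\Big\}\Big)\tag{6}$$

*calls.*

*Proof.* Suppose that Step 3 moves $\hat x$ to $x^+$. This point is within $2\alpha\delta$ of the point called in Step 2. Bound $f(x^+)$ by the tangent plane there plus $\frac L2(2\alpha\delta)^2$. Convexity and $z\in C$ then give

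$$F(x^+)\le(1-\alpha)F(\hat x)+\alpha(F(\hat x)-\eta)+2L\alpha^2\delta^2\le F(\hat x)-\alpha\eta/2.$$

So there are at most $4/\alpha$ moves, and the sets $C$ are nested. By Lemma 3.1, every other iteration either empties $C$ or multiplies $W_\delta(C)\ge1$ by at most $3/4$. An empty $C$ implies (4), which proves the first claim.

Consider the run with accuracy $\eta'\le LD^2$ in a cold start. By Lemma 3.2(i), the choice $\delta^3=\eta'D\sqrt{\ln(2n)}/L$ costs $O((LD^2\ln(2n)/\eta')^{1/3})$ calls, and the choice $\delta^2=\eta'/L$ costs $O(n\ln(2+LD^2/\eta'))$. Summation over the runs gives (6). ∎

**Lemma 3.4.** *For a $t>0$ computable from known data, Algorithm 2.2 solves Task A with $O((Q\ln(2n))^{1/3})$ calls.*

*Proof.* Let $F_j=f+\psi_j$. By (3), $F_j\ge F_0\ge\frac12\|x\|_1$ on $P$ and $\min_PF_0\le R$. Hence the set in Step 0 contains the minimizers of $F_0$ on $P$.

If $F_{j-1}(z^{j-1})\le\min_PF_{j-1}+\eta_{j-1}$, then every $x\in P$ with $F_j(x)\le F_j(z^{j-1})$ satisfies $\|x-z^{j-1}\|_1\le D_j$. By induction,

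$$F_j(z^j)\le\min_PF_j+\eta_j\le F_{j-1}(z^{j-1})+\eta_j,$$

and so $F_j(z^j)\le R+\sum_i\eta_i\le2R$. There are $O(\ln(2Q))$ stages, and $LD_j^2/\eta_j=O(2^{-j}Q)$. Summing (6) gives the number of calls.

Step 3 is a proximal gradient step, so $F_j(x)\le F_j(z^j)-\frac L2\|x-z^j\|^2$. Therefore $\|x\|_1\le4R$ and $L\|x-z^j\|\le\sqrt{2L\eta_j}\le\gamma/2$. Its optimality conditions read

$$\nabla f(z^j)+L(x-z^j)-4\gamma e+\xi=A^Ty+\nu,\qquad\|\xi\|_\infty\le\gamma,\quad\nu\ge0,\quad x^T\nu=0.$$

Thus $s=\nabla f(x)-A^Ty$ satisfies $2\gamma e\le s-\nu\le6\gamma e$. In particular, $s>0$ and $x^Ts\le24\gamma R=\epsilon/2$.

For $0<t\le1$ the point $x+t(x^0-x)$ is positive and has residual $t\|Ax^0-b\|$. Moving to it changes $s$ by at most $tL\|x^0-x\|$. These explicit bounds determine a $t$ for which all requirements hold. ∎

**Lemma 3.5.** *After $O(T\ln(2nQ))$ calls, Algorithm 2.3 returns an admissible point with*

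$$\|Xs-\mu e\|\le\sigma\mu/10.\tag{7}$$

*If Step 0 uses $r=r_*$ instead, the same holds after $O(n\ln^2(2nQ))$ calls.*

*Proof.* The point $\tilde x=(1-\theta)x^*+\theta x^0$ is positive and has $f(\tilde x)\le R$. By (3), $F=f+\psi$ has a minimizer $x_\mu$ on $\{x>0:Ax=A\tilde x\}$, and $\nabla f(x_\mu)-A^Ty_\mu=\mu X_\mu^{-1}e$ for some $y_\mu$. Convexity at $x_\mu$ gives

$$\|x_\mu\|_1+\mu e^TX_\mu^{-1}\tilde x\le f(\tilde x)+n\mu\le3R.$$

Hence $x_\mu\in K_0$.

We claim that whenever Step 1 is entered, $x_\mu\in K$ and $\hat x$ is an $r\mu$-solution on $K$. This is true initially. When it is true, the optimality of $p$ and (4) give, for all $x\in K$,

$$F(x)\ge(\ell+\psi)(p)+\mu B(x,p)\ge F(\hat x)-r\mu+\mu B(x,p).\tag{8}$$

So $B(x_\mu,p)\le r$ and $B(\hat x,p)\le r$. The new set in Step 2 therefore contains both points, and $F(\hat x)\le F(x_\mu)+r\mu$. Lemma 3.3 applies and renews the claim.

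Note that $LR^2/\mu\le2T^4$. By (6), Step 0 costs $O(T\ln^{1/3}(2n))$ calls, or $O(n\ln^2(2nQ))$ in the variant. In Step 2 we have $L\delta^2/\eta=2T$, and Lemma 3.2(ii) with $\lambda=T/r$ yields

$$\ln W_\delta(K)\le T+\frac6T\sqrt{LR^2/\mu}\le10T.$$

Each of the $O(\ln(2T))$ executions of Step 2 thus costs $O(T)$ calls.

At termination put $t_i=(x_\mu)_i/p_i$. From (8) and $t-1-\ln t\ge(\sqrt t-1)^2$ we get $\sum_i(\sqrt{t_i}-1)^2\le r\le1/16$. Hence $\|X_\mu^{-1}p-e\|\le4\sqrt r$ and $\|p-x_\mu\|\le12R\sqrt r$. Already the choice $y=y_\mu$ gives

$$\|Xs-\mu e\|\le(4\mu+36LR^2)\sqrt r\le76T^4\mu\sqrt{r_*}=\sigma\mu/10.$$

This is (7), and it implies $s>0$. The residual is $\theta\|Ax^0-b\|\le\epsilon_p$. ∎

We can now collect the upper bounds.

**Theorem 3.1.** *Under Assumptions 1–3, put $\Lambda=\ln(2nQ)$. Deterministic algorithms solve Tasks A, B and C with, respectively,*

$$O\big(\min\{n\Lambda^2,(Q\ln(2n))^{1/3}\}\big),\quad O\big(\min\{n\Lambda^2,(nQ)^{1/4}\Lambda\}\big),\quad O\big(\sqrt n\min\{n\Lambda^2,(nQ)^{1/4}\Lambda\}\big)$$

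*calls.*

*Proof.* Inequality (7) implies $|x^Ts-n\mu|\le\sqrt n\,\mu/10$ and $(x,y,s)\in\mathcal N$. Taking $\mu=\epsilon/(2n)$ solves Task B, and hence Task A. The other bound for Task A is Lemma 3.4.

For Task C, let $n\mu$ run through a grid in $[\epsilon,2\epsilon]$ with spacing $\epsilon/(4\sqrt n)$. Each computed gap is within $\epsilon/(5\sqrt n)$ of its grid point. Each interval to be met has length at least $\epsilon/\sqrt n$, so it contains one of these gaps. ∎

## 4. Lower bounds

In this section $n$ exceeds an absolute constant, and

$$L\ge4,\qquad n\le R\le nL,\qquad0<\epsilon\le n/160,\qquad0<\epsilon_p\le n/40.\tag{9}$$

Let $\mathcal P$ be the class of problems that satisfy Assumptions 1–3 with $m=1$ and $(x^0,y^0,s^0)=(e,0,e)$, and have a KKT point with $\|(x^*,s^*)\|_\infty\le1$. Algorithms may be randomized. They make at most $N$ calls, anywhere in $\mathbb R^n$, and must succeed with probability at least $2/3$ on each problem.

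Our objectives are built from Moreau envelopes

$$E_Mh(x)=\min_u\Big\{h(u)+\frac M2\|u-x\|^2\Big\},$$

where $h$ is a maximum of finitely many affine pieces. The envelope is convex and has the $M$-Lipschitz gradient $M(x-u)$, where $u$ is the minimizer. A point $u$ is the minimizer exactly when $M(x-u)$ is a convex combination of gradients of pieces active at $u$. Consequently:

(E) *Deleting pieces of weight zero changes neither the value nor the gradient of $E_Mh$ at $x$.*

The pieces will contain hidden random vectors $a^j\in\mathbb R^k$. A *probe* of $a^j$ at $w$ discloses all still hidden entries $a^j_i$, with their indices, for which

$$w_i+a^j_i\le\delta_j+\min_{l\ \rm hidden}(w_l+a_l^j).$$

The following argument is that of Loginov et al. (2026).

**Lemma 4.1.** *Let all $a^j_i$ be independent exponential variables, those in $a^j$ having mean at least $k\delta_j$. In any adaptive sequence of probes and direct readings of entries, each probe discloses at most two entries in expectation.*

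*Proof.* Inductively, given the past, the hidden entries are independent and each is conditioned only to exceed a known threshold. Condition further on the minimizing index and on the minimum. This only raises the thresholds of the other entries. By lack of memory, each of them is disclosed with probability at most $1/k$. For those that stay hidden, the threshold is raised again. ∎

Both constructions have a block $w\in\mathbb R^k$ with $2\le k\le n/16$, a block $z$ of dimension at least $n/2$, and the single constraint $e^Tz=1$. Put

$$r=\frac R{40k}\ge\frac25,\qquad\beta=\frac R{4n}\le\frac L4,\qquad h_0(w,z)=e^Tw+\beta e^Tz-\frac R{16}.$$

Every admissible point has $s_w=\nabla_wf(x)$ and satisfies

$$e^Tz\le n/20,\quad\text{so that}\quad\beta e^Tz-R/16\le-R/20.\tag{10}$$

The first construction serves for Tasks A and B.

**Lemma 4.2.** *Let $x=(w,z)$, $0<\eta\le n/160$ and $k^3\le LR^2/(256000\,\eta)$. Suppose that, on the problems of $\mathcal P$ with constraint $e^Tz=1$, an algorithm finds $x\ge0$ satisfying (10), $s_w\ge0$ and $w^Ts_w\le\eta$. Then $N\ge3k/40-1$.*

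*Proof.* Put $G_1=2\eta/r\le k/2$ and $G_2=\min\{G_1/10,\,1/(800k^2)\}$. Let the entries of $a^1$ and $a^2$ be independent exponential variables with means $r/80$ and $1/(800k)$. Lemma 4.1 applies with $\delta_j=G_j/L$. Define

$$h_1(w)=G_1\Big(2\bar w-\min_i(w_i+a_i^1)-\frac r4\Big),\qquad h_2(w)=G_2\Big(\bar w-\min_i(w_i+a_i^2)\Big),$$

$$f(x)=(1-\beta)e^Tz+E_L\max\{h_0,h_1,h_2\}(x).$$

By Markov's inequality, the event $\mathcal G=\{\bar a^1\le r/4,\ e^Ta^2\le1/40\}$ has probability at least $9/10$.

*On $\mathcal G$ the problem lies in $\mathcal P$.* At $e-\nabla h_0/L$ we have $h_0\ge R/32\ge G_1\ge\max\{h_1,h_2\}$. Hence $\nabla f(e)=e$ and

$$-d(e,0)=R/16+\|\nabla h_0\|^2/(2L)\le R/8.$$

Let $w^*=e/40-a^2$ and $z^*=e/(n-k)$. At this point $0\in\partial h_2$, $h_2\ge-G_2/40$, $h_1\le-G_1/20$ and $h_0<-1$. So the envelope has zero gradient there, and we have a KKT point with $y^*=1-\beta$, $s^*=0$ and $f(x^*)\le1$. Assumption 3 follows.

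*A call is answered by two probes.* Let $u$ be the $w$-block of the minimizer in the envelope. For some convex weights $\lambda_0,\lambda_1,\lambda_2$,

$$s_w=L(w-u)=\lambda_0e+\lambda_1G_1\Big(\frac2ke-p^1\Big)+\lambda_2G_2\Big(\frac1ke-p^2\Big),\tag{11}$$

where $p^j$ is a probability vector supported on the minimizers of $u_i+a_i^j$. Apart from a term independent of $i$, the difference $u_i-w_i$ equals

$$(\lambda_1G_1p^1_i+\lambda_2G_2p^2_i)/L\in[0,\delta_1].\tag{12}$$

Probe $a^1$ at $w$, and then $a^2$. After each probe, read the other vector at the indices just disclosed. By (12), every $i$ with $\lambda_1p_i^1>0$ is known after the first probe. For the indices still hidden, (12) is therefore at most $\delta_2$. Hence every $i$ with $\lambda_2p_i^2>0$ is known after the second probe. By (E), the known pieces determine the answer to the call.

*On $\mathcal G$, success requires $k/2$ known indices.* Treat a successful output as one more call. Suppose that $\lambda_0>0$ there. At the minimizer we then have $h_0\ge h_2\ge-G_2\bar a^2\ge-1$. Its $z$-block is at most $z$, so (10) gives $k\bar u\ge R/20-1$, whence $\bar u\ge r$. From (11), $s_w\le e$, and so $u\ge-e$. Therefore

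$$h_1(u)\ge G_1(\bar u-\bar a^1-r/4)\ge G_1\bar u/2>G_2(\bar u+1)\ge h_2(u).$$

Thus $\lambda_2=0$. Since $(p^1)^Tu\le\bar u+\bar a^1$, we obtain

$$w^Ts_w\ge u^Ts_w\ge\lambda_0k\bar u+\lambda_1G_1(\bar u-\bar a^1)\ge\tfrac34G_1r>\eta,$$

a contradiction. So $\lambda_0=0$. Now $s_w\ge0$ implies that the probability vector proportional to $\lambda_1G_1p^1+\lambda_2G_2p^2$ has entries at most $2/k$. Its support consists of at least $k/2$ indices, all known.

Success and $\mathcal G$ occur together with probability at least $3/5$. Lemma 4.1 gives $\frac35\cdot\frac k2\le4(N+1)$. ∎

The second construction places independent hard problems along the central path. An additional block $v$ determines which of them is visible.

**Lemma 4.3.** *Let $q=\lfloor n/4\rfloor$, $J=\lfloor\sqrt q/80\rfloor$ and $k^4\le nQ/(115200\ln n)$. An algorithm that solves Task C on $\mathcal P$ has $N\ge J(3k/40-1)$.*

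*Proof.* Let $x=(w,v,z)$ with $v\in\mathbb R^q$. For $0\le j\le J$ put

$$G=\frac{12\sqrt k\,\epsilon}{nr},\quad\tau_0=\sqrt{\frac\epsilon{n(1+2/L)}},\quad\Delta=\frac{20\tau_0}{\sqrt q},\quad\tau_j=\tau_0+j\Delta,\quad t_j=\Big(1+\frac2L\Big)\tau_j.$$

Then $\tau_J\le\frac54\tau_0\le\frac1{10}$. Let $a^0=0$, and let the entries of $a^1,\dots,a^J$ be independent exponential variables with mean $r/(3\sqrt k\ln n)$. Lemma 4.1 applies with $\delta_j=2G/L$. Define

$$g_j(w)=G\big(\bar w-\min_i(w_i+a_i^j)\big),\qquad H_j=q(\tau_j\bar v-\tau_j^2/2)+g_j(w),\qquad H_{J+1}=q(\bar v-1/4),$$

$$f(x)=(1-\beta)e^Tz+E_{L/2}\max\{h_0,0\}(w,z)+E_{L/2}\max_{0\le j\le J+1}H_j(w,v).$$

Let $\mathcal G$ be the event that all $a_i^j\le r/\sqrt k$. Its probability is at least $1-Jkn^{-3}\ge9/10$. We work on $\mathcal G$, where

$$g_j\ge-12\epsilon/n,\qquad|g_j-g_{j'}|\le12\epsilon/n<q\Delta^2/4.\tag{13}$$

*The problem lies in $\mathcal P$.* At $x=e$, the pieces $h_0$ and $H_{J+1}$ carry all the weight. Indeed, at the corresponding candidate minimizers $h_0\ge0$ and $H_{J+1}\ge q/4>H_j$ for $j\le J$. Hence $\nabla f(e)=e$ and

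$$-d(e,0)=R/16+\|\nabla h_0\|^2/L+q/4+q/L\le R/3.$$

At $w^*=0$, $v^*=0$, $z^*=e/(n-k-q)$, all the weight can be put on $0$ and, uniformly, on the pieces of $H_0$. This gives a KKT point with $y^*=1-\beta$, $s^*=(0,\tau_0e,0)$ and $f(x^*)\le1$.

*A call is answered by two probes.* Let $(u,u')$ be the minimizer in the last envelope, and let $\tau$ be the mean of $u'$. We have $\nabla_vf=\gamma e$ and $\bar v=\tau+2\gamma/L$, where $\gamma$ is a convex combination of the active slopes among $\tau_0,\dots,\tau_J,1$. For $j<J$,

$$H_{j+1}-H_j=q\Delta(\tau-\tau_j-\Delta/2)+g_{j+1}-g_j.$$

Also, by (13), $H_{J+1}\ge H_J$ forces $\tau\ge1/5>\tau_J+\Delta/4$.

Fix $j\le J$. By these facts and (13), an active index above $j$ forces $\tau>\tau_j+\Delta/4$, and an active index below $j$ forces $\tau<\tau_j-\Delta/4$. The two cases exclude each other, so

$$\begin{aligned}\text{an index above $j$ is active}&\ \Longrightarrow\ \gamma\ge\tau_j,\ \ \bar v>t_j+\Delta/4,\\ \text{an index below $j$ is active}&\ \Longrightarrow\ \gamma\le\tau_j,\ \ \bar v<t_j-\Delta/4.\end{aligned}\tag{14}$$

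An active $j\in\{1,\dots,J\}$ thus satisfies $t_{j-1}<\bar v<t_{j+1}$, with $t_{J+1}=\infty$. At most two indices pass this test, and we probe their vectors at $w$. Apart from a term independent of $i$, the difference $u_i-w_i$ lies in $[0,2G/L]$. So all active pieces are known after the probes, and (E) applies.

*Selection of $J$ points.* Let $\mu_j=\tau_jt_j\in[\epsilon/n,\,25\epsilon/(16n)]$. For each $j=1,\dots,J$, a successful list contains a point with $\mu=x^Ts/n\in[\mu_j,(1+n^{-1/2})\mu_j]$. Treat these points as $J$ more calls.

At the $j$th point, membership of $\mathcal N$ gives $|\gamma\bar v-\mu|\le\mu/\sqrt q$. Hence

$$|\gamma\bar v-\mu_j|\le2\mu_j/\sqrt q<\tau_j\Delta/4.$$

By (14), only $H_j$ is active. Therefore

$$s_w=Se-Gp,\qquad S=\lambda+G/k,$$

where $\lambda$ is the weight of $h_0$ and $p$ is a probability vector. Its support $I$ consists of minimizers of $u_i+a_i^j$, and these entries of $a^j$ are known.

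*The support has more than $k/2$ elements.* Since $k\lambda=e^Ts_w>0$, the piece $h_0$ is active. Hence $h_0(w,z)\ge0$, and (10) gives $\bar w\ge2r$.

Suppose that $|I|\le k/2$. Put $\omega=\mu/S$ and $\zeta_i=w_is_i/\mu-1$, so that $\|\zeta\|<1$. For $l\notin I$ and $i\in I$,

$$w_l=(1+\zeta_l)\omega,\qquad w_i-w_l\le u_i-u_l\le r/\sqrt k.$$

Thus $2r\le\bar w\le2\omega+r$, that is, $\omega\ge r/2$. Some $l\notin I$ has $|\zeta_l|\le\sqrt{2/k}$, so $w_i\le(1+4/\sqrt k)\omega$ for all $i\in I$. Multiplying by $s_i/\mu>0$ gives

$$1+\zeta_i\le\Big(1+\frac4{\sqrt k}\Big)\Big(1-\frac{\omega Gp_i}\mu\Big)\le1+\frac4{\sqrt k}-\frac{\omega Gp_i}\mu.$$

Summation over $I$ yields $\omega G/\mu\le2\sqrt k+\sqrt{k/2}<3\sqrt k$. But $\omega\ge r/2$ and $\mu\le2\epsilon/n$ give $\omega G/\mu\ge3\sqrt k$. This contradiction shows that $|I|>k/2$.

Finally, run the algorithm with answers computed from the known pieces, stopping it after $N$ calls, and then make the at most $J$ additional calls. On $\mathcal G$ this is the true run. With probability at least $3/5$ it discloses $Jk/2$ entries or more. Lemma 4.1 gives $\frac35\cdot\frac{Jk}2\le4(N+J)$. ∎

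It remains to choose $k$.

**Theorem 4.1.** *There are absolute constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and (9) holds, every randomized algorithm that succeeds with probability at least $2/3$ on each problem of $\mathcal P$ needs, for Tasks A, B and C respectively, at least*

$$c\min\{n,Q^{1/3}\},\qquad c\min\{n,(nQ)^{1/4}\},\qquad c\sqrt n\,\min\{n,(nQ/\ln n)^{1/4}\}$$

*calls. The first bound holds even if only $(x,s)\ge0$ is required. For $R=n$, all three hold also for problems without equality constraints.*

*Proof.* For Task A, use Lemma 4.2 with $\eta=\epsilon$ and $k=\lfloor\min\{n/16,Q^{1/3}/64\}\rfloor$.

An answer to Task B has $x_is_i\le2\epsilon/n$ for all $i$. So Lemma 4.2 applies with $\eta=2k\epsilon/n$ and $k=\lfloor\min\{n/16,(nQ)^{1/4}/27\}\rfloor$.

For Task C, use Lemma 4.3 with $k=\lfloor\min\{n/16,(nQ/\ln n)^{1/4}/19\}\rfloor$. Since $Q\ge640n$, all three values of $k$ tend to infinity with $n$, and the bounds follow.

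If $R=n$, then $\beta=1/4$, and we may delete the constraint $e^Tz=1$. Now $s_z\ge\frac34e$, so (10) follows from $x^Ts\le2\epsilon$. In the KKT points take $z^*=0$ and $s_z^*=\frac34e$. The proofs are otherwise unchanged. ∎

**Remark 4.1.** The problems of $\mathcal P$ constructed above meet the assumptions of Wang and Fei (2009) with $\rho=1$. Iterates with their step size (7) and their properties (19) and (26) stay in $\mathcal N$, lose less than a fraction $1/n$ of the gap per step, and on these problems have residual at most the gap. They therefore solve Task C with $\epsilon_p=n/40$. The third bound thus applies to every first-order method that generates such iterates, however it treats the nonlinear systems. In the range (9) with $Q\ge n^3\ln n$, the last halving of the gap alone costs at least $cn^{3/2}$ calls. By Theorem 3.1, a point with all the properties required in Task B can be computed directly with $O(n\ln^2Q)$ calls.
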